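# The Fastest Convergence Rate of Fractional-Order Projection Neural Networks with Impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast impulses can drive a Caputo projection neural network of order $0<\alpha<1$ to an equilibrium point when the memory is kept from the initial time. Let $w\ge0$ be nondecreasing, and let the number of impulsive moments $t_k\le t$ grow at most polynomially. For every network, every nonequilibrium initial state and arbitrary jumps, an error bound $O(e^{-w(t)})$ forces $\int_1^\infty w(t)t^{-3/2}dt<\infty$. For contractive networks with $t_{k+1}-t_k=O(\sqrt{t_k})$, this condition is also sufficient for suitable jumps to attain the bound. If the moments are periodic, the jumps can be generated by a linear feedback that does not use the equilibrium point. For contractive networks with $t_k=\tau k^p$, $p>2$, the best rate is $\exp(-\pi\cot(\pi/p)(t/\tau)^{1/p})$ up to powers of $t$. Two examples illustrate the results.

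## 1 Introduction

Memory makes fractional-order systems converge slowly. Cong, Tuan and Trinh [1] showed that nontrivial solutions of Lipschitz Caputo equations of order $\alpha$ cannot approach an equilibrium with a power decay faster than $t^{-\alpha}$. Lü and Zuazua [2] showed that controls cannot bring linear fractional equations to rest. The usual goal for fractional-order neural networks is therefore Mittag-Leffler stability, which is an algebraic bound.

The rate matters especially for projection neural networks, whose purpose is to compute the solution of a variational inequality. Their fractional-order version is due to Wu and Zou [3], and Wu, Li and Huang [4] studied the Mittag-Leffler stability of an interval implicit variant. Li, Wu and Huang [5] added impulses. They gave matrix inequalities for Mittag-Leffler stability under jumps $-\sigma(x(t_k)-x^*)$ directed at the equilibrium point $x^*$. Algebraic bounds for other impulsive fractional systems appear in Wu and Hei [6].

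These works leave open how much speed impulses can supply, how often they must act, and whether they must know the point $x^*$ that the network is meant to find. We show that the answers are governed by the condition
$$\int_1^\infty\frac{w(t)}{t^{3/2}}\,dt<\infty \tag{1.1}$$
on a nondecreasing function $w\ge 0$.

* With polynomially many impulses, no network started off equilibrium has error $O(e^{-w(t)})$ unless (1.1) holds. Exponential convergence, and even the rate $e^{-c\sqrt t}$, is impossible (Theorem 3.1).
* For contractive networks, which include those covered by the stability conditions of [5], every rate allowed by (1.1) is attained if the gaps between impulses are $O(\sqrt t)$ (Theorem 4.1). With periodic impulses, a linear feedback attains it without using $x^*$ (Theorem 4.2).
* For the same networks and the sparser moments $t_k=\tau k^p$, $p>2$, the limit drops to $\exp(-\pi\cot(\pi/p)(t/\tau)^{1/p})$, up to powers of $t$ (Theorem 4.3).

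These limits do not depend on $\alpha$ or on the dimension. To our knowledge they are new even for linear networks.

Several of our tools are classical. Condition (1.1) is Krein's condition from the Stieltjes moment problem, and we use the logarithmic integral as in the uncertainty principles of [7, 8]. Canonical products and the constant $\pi\cot(\pi/p)$ occur in weighted polynomial approximation on discrete sets, a subject going back to Hamburger and de Branges; see Borichev and Sodin [9]. We also use Hermite's interpolation formula and Carleman's method of weights with a large parameter. The main new step is Lemma 4.2. It shows that interpolation at the impulsive moments cancels the memory tail with almost no increase of gain, so that both bounds survive a nonsmooth nonlinearity.

Section 2 contains the model and the preliminary lemmas. Section 3 proves the necessity of (1.1), and Section 4 determines the attainable rates. Section 5 gives two examples, and Section 6 concludes.

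## 2 Preliminaries

The letters $C,c$ denote positive constants that may change from line to line. We write $I^ag(t)=\Gamma(a)^{-1}\int_0^t(t-s)^{a-1}g(s)\,ds$. If $g$ is bounded and $0<a<1$, then $I^ag$ is $a$-Hölder with constant $C\sup\|g\|$.

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, with projection $P_K$. For $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $\rho>0$, put $T(x)=P_K(x-\rho Ax-\rho b)$. Given $0<\alpha<1$ and $0=t_0<t_1<t_2<\cdots\to\infty$, we consider the network
$$\begin{cases}{}^C_0D_t^\alpha x(t)=-x(t)+T(x(t)),& t\ne t_k,\\ x(t_k^+)-x(t_k)=d_k,& k\ge1,\\ x(0)=x_0.\end{cases}\tag{2.1}$$
The jumps $d_k\in\mathbb R^n$ are arbitrary, so every rule for generating them is covered.

**Definition 2.1.** A solution of (2.1) is a piecewise continuous function satisfying
$$x(t)=x_0+\sum_{0<t_k<t}d_k+I^\alpha[T(x)-x](t).\tag{2.2}$$
An equilibrium point is a vector $x^*$ with $T(x^*)=x^*$.

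Equation (2.2) is the formulation of [10] and [5, Theorem 3.1], and we take it as the definition. Webb [11] examines its relation to the differential formulation critically, and distinguishes it from the model in which the memory restarts at each impulse. Since $T$ is Lipschitz, Picard iteration gives a global solution, unique even among locally integrable functions.

**Definition 2.2.** Let $w:[0,\infty)\to[0,\infty)$ be nondecreasing, as it always is below. The rate $e^{-w}$ is *attainable from* $x_0$ if some jumps give $\|x(t)-x^*\|=O(e^{-w(t)})$.

In Section 4 we assume that the network is contractive:

**[H]** There are a norm $\|\cdot\|$ and $q\in(0,1)$ such that $\|T(x)-T(x')\|\le q\|x-x'\|$ for all $x,x'$.

The conditions of [5, Theorems 4.1 and 4.2] require
$$-2Q+\rho_1^{-1}Q^2+\rho_1(I-\rho A)^\top(I-\rho A)<0$$
for some $Q>0$ and $\rho_1>0$. Since $-2Q+\rho_1^{-1}Q^2\ge-\rho_1I$, they imply [H] in the Euclidean norm.

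Throughout, we put
$$y=x-x^*,\qquad v=T(x)-x^*,\qquad u=y-v,\qquad d_0=y(0),\qquad Z(t)=\sum_{0\le t_k<t}d_k.$$
Then $\|u\|\le C\|y\|$, and (2.2) reads
$$y=Z-I^\alpha u\qquad(t>0).\tag{2.3}$$
Let $E(\zeta)=E_\alpha(-\zeta^\alpha)$, where $E_\alpha$ is the Mittag-Leffler function, and let $\kappa=-E'$. As functions of a real variable, $E$ and $\kappa$ are set equal to zero on $(-\infty,0]$.

**Lemma 2.1** [12, 13]. The function $E$ is analytic for $\operatorname{Re}\zeta>0$ and continuous up to the boundary. In this half-plane, $|E(\zeta)|\le C(1+|\zeta|)^{-\alpha}$ and $E(\zeta)=1+O(|\zeta|^\alpha)$. On $(0,\infty)$, $\kappa$ is positive and decreasing, with integral $1$. Equation (2.3) is equivalent to
$$y(t)=\sum_{k\ge0}E(t-t_k)d_k+\int_0^t\kappa(t-s)v(s)\,ds.\tag{2.4}$$

For $0\le Y\in L^1(0,\infty)$ and $0\le q'<1$, it follows that, almost everywhere,
$$Y\le C+q'\kappa*Y\quad\Longrightarrow\quad Y\le C/(1-q').\tag{2.5}$$
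Indeed, $Y_1=(Y-C/(1-q'))_+$ satisfies $Y_1\le q'\kappa*Y_1$, and integration gives $Y_1=0$.

**Lemma 2.2** [7, Chapter III]. Let $g$ be analytic in the upper half-plane, continuous on its closure and bounded on $\mathbb R$.

(i) If $|g(\xi)|\le C\exp(|\xi|^a)$ with $a<1$, then $g$ is bounded.

(ii) If $g$ is bounded and $g\not\equiv0$, then $\int_{\mathbb R}(1+\xi^2)^{-1}\log|g(\xi)|\,d\xi>-\infty$.

**Definition 2.3.** A sequence $\Lambda:0<\lambda_1<\lambda_2<\cdots\to\infty$ is of *class* $\gamma\in[\frac12,1)$ if $\lambda_{j+1}-\lambda_j=\lambda_j^{\gamma+o(1)}$. For $t\ge\lambda_1$, let $\lambda(t)$ be a nearest point of $\Lambda$, and put
$$\delta(t)=|t-\lambda(t)|,\qquad \Sigma(t)=\sum_{\lambda_j\ne\lambda(t)}\frac1{|t-\lambda_j|},$$
$$F(z)=\prod_j\Big(1-\frac z{\lambda_j}\Big),\qquad\omega(t)=\frac{|F(t)|}{\delta(t)}.$$
With $\omega(\lambda_j)=|F'(\lambda_j)|$, the function $\omega$ is continuous and positive.

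**Lemma 2.3.** Let $\Lambda$ be of class $\gamma$. Then $F$ is entire of order $1-\gamma$, and $\int_{\lambda_1}^\infty\delta(t)^{-\alpha}t^{-1}dt<\infty$. Moreover, as $s\to\infty$,
$$\delta(s)\le s^{\gamma+o(1)},\qquad\Sigma(s)\le s^{-\gamma+o(1)},\qquad|\log\omega(s)|\le s^{1-\gamma+o(1)},\tag{2.6}$$
and, for $r=s^{\gamma'}$ with fixed $0<\gamma'<\gamma$,
$$\int_{\lambda_1}^\infty\frac{\delta(t)^{-\alpha}}{r+|t-s|}\,dt\le r^{-\alpha}s^{o(1)}.\tag{2.7}$$

*Proof.* A block $[a,2a]$ contains $a^{1-\gamma+o(1)}$ points, with gaps $a^{\gamma+o(1)}$. This gives the order of $F$ and the bound on $\delta$. The points in $[s/2,2s]$ contribute at most $s^{-\gamma+o(1)}\log s$ to $\Sigma(s)$, and the other dyadic blocks contribute $s^{-\gamma+o(1)}$ in total. The bound on $\log\omega$ follows from $|(\log\omega)'|\le\Sigma$.

Next, $\int_a^{2a}\delta^{-\alpha}\le a^{1-\alpha\gamma+o(1)}$. This proves the integrability claim and bounds the part of (2.7) outside $[s/2,2s]$ by $s^{-\alpha\gamma+o(1)}$. On each subinterval of $[s/2,2s]$ of length $r$ we have $\int\delta^{-\alpha}\le Cr^{1-\alpha}$. Hence the remaining part is at most $Cr^{-\alpha}\log s$. ∎

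**Lemma 2.4.** (i) For $\tau>0$ and $p>2$, the sequence $\lambda_j=\tau j^p$ is of class $1-1/p$, and
$$\log\omega(t)=\pi\cot(\pi/p)(t/\tau)^{1/p}+O(\log t).$$

(ii) Suppose that $t_{k+1}-t_k=O(\sqrt{t_k})$ and that (1.1) holds. Then $\{t_k\}$ has a subsequence of class $\frac12$ such that $t^Ne^{w(t)}/\omega(t)\to0$ for every $N$.

*Proof.* Let $N_\Lambda$ be the counting function of a sequence of class $\gamma$. Let $\mu$ be increasing and locally absolutely continuous, with $\mu(s)\le Cs^a$ for some $0<a<1$ and with $\mu'$ bounded on $[1,\infty)$. We claim that if $N_\Lambda-\mu$ is bounded, then
$$\log\omega(t)=U(t)+O(\log t),\qquad U(t)=\int_0^\infty\log|1-t/s|\,d\mu(s).\tag{2.8}$$
Outside $[t-1,t+1]$, integration by parts bounds the integral of $\log|1-t/s|$ against $d(N_\Lambda-\mu)$ by
$$C\log t+\int_{|s-t|>1}|N_\Lambda(s)-\mu(s)|\frac{t\,ds}{s|s-t|}=O(\log t).$$
On $[t-1,t+1]$, the measure $d\mu$ contributes $O(\log t)$. For large $t$ this interval contains at most one point of $\Lambda$, which contributes $\log\delta(t)+O(\log t)$. If it contains none, then $\log\delta(t)=O(\log t)$. This proves (2.8).

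For (i), take $\mu(s)=(s/\tau)^{1/p}$, integrate by parts, and use $\mathrm{p.v.}\int_0^\infty s^{a-1}(1-s)^{-1}ds=\pi\cot\pi a$.

For (ii), put $c_i=w(4^{i+1})+2^i/i^2$ for $i\ge1$. By (1.1), $\sum c_i2^{-i}<\infty$. Define
$$\mu(s)=\sum_ic_i\min\{1,2^{-i}\sqrt s\}.$$
For large $s$ we have $cs^{-1/2}(\log s)^{-2}\le\mu'(s)=o(s^{-1/2})$. Let $\lambda_j$ be the first impulsive moment with $\mu(\lambda_j)\ge j$. The gap condition gives $\mu(\lambda_j)=j+o(1)$. After finitely many terms are removed, the sequence is therefore of class $\frac12$, and (2.8) applies.

Here $U(t)=\sum_ic_i\phi(2^{-i}\sqrt t)$, where
$$\phi(\xi)=\int_0^1\log|1-\xi^2/r^2|\,dr=(1+\xi)\log(1+\xi)+(1-\xi)\log|1-\xi|.$$
The function $\phi$ is increasing, with $\phi(0)=0$ and $\phi(1)>1$. Keeping only the term with $4^i\le t<4^{i+1}$ gives $U(t)\ge w(t)+c\sqrt t/(\log t)^2$. ∎

## 3 The limit on the rate of convergence

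In this section, [H] is not assumed. Let $\nu(t)$ be the number of impulsive moments in $(0,t]$. We use the condition
$$\int_1^\infty t^{-3/2}\log(1+\nu(t))\,dt<\infty,\tag{3.1}$$
which holds whenever $\nu$ grows at most polynomially.

**Theorem 3.1.** Assume (3.1). Let $x^*$ be an equilibrium point, and suppose that $x_0$ is not an equilibrium point. If $e^{-w}$ is attainable from $x_0$, then (1.1) holds.

*Proof.* The function $u$ is bounded. Using principal powers, define
$$S(\zeta)=\int_0^\infty\big[(s-\zeta)^{\alpha-1}-(s+1-\zeta)^{\alpha-1}\big]u(s)\,ds,\qquad\zeta\notin[0,\infty).$$
The bracket has uniformly integrable singularities, and it is $O(|s-\operatorname{Re}\zeta|^{\alpha-2})$ for $|s-\operatorname{Re}\zeta|\ge2$. Thus $S$ is bounded, analytic and continuous up to each side of the cut. With $u$ and $I^\alpha u$ extended by zero to negative times, its boundary values are
$$\begin{aligned}S(t\pm i0)={}&e^{\pm i\pi(1-\alpha)}\Gamma(\alpha)\big[I^\alpha u(t)-I^\alpha u(t-1)\big]\\&+\int_{t-1}^\infty\big[\mathbf 1_{s>t}(s-t)^{\alpha-1}-(s+1-t)^{\alpha-1}\big]u(s)\,ds.\end{aligned}\tag{3.2}$$

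The last integral is $O(e^{-w(t-1)})$. Also $\|d_k\|\le\|y(t_k)\|+\|y(t_k^+)\|\le Ce^{-w(t_k)}$. Substituting $I^\alpha u=Z-y$ in the first term gives
$$\|S(t\pm i0)\|\le C(1+\nu(t))e^{-w(t-1)},\qquad t\ge2.\tag{3.3}$$

Since $u(0)=x_0-T(x_0)\ne0$, we have $I^\alpha u(t)\ne0$ for small $t>0$. The two boundary values in (3.2) then differ, so some component $S_l$ is not identically zero. Lemma 2.2(ii), applied to $S_l(\xi^2)$, yields
$$\int_2^\infty t^{-3/2}\log|S_l(t+i0)|\,dt>-\infty.$$
Together with (3.1) and (3.3), this proves (1.1). ∎

**Remark 3.1.** Condition (3.1) cannot be omitted. Take $t_{k+1}=t_k+e^{-\sqrt{t_k}}$ and $d_k=-y(t_k)$ for $k\ge1$. By (2.3), $\|y(t)\|\le C(t-t_k)^\alpha\sup_{[0,t]}\|y\|$ on $(t_k,t_{k+1}]$. Hence $y$ is bounded, and then $y(t)=O(e^{-\alpha\sqrt t})$.

The same method gives an identity that we shall need for sparse impulses.

**Lemma 3.1.** Let the gaps $t_{k+1}-t_k$ be bounded below, and fix $c_0,\beta>0$. Suppose that $y(t)=O(t^{-N}e^{-c_0t^\beta})$ for every $N$. Let $f$ be entire of order less than $\frac12$, with $|f(t+i\eta)|\le t^Ce^{c_0t^\beta}$ for large $t$ and $|\eta|\le1$. Then
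$$\sum_{k\ge0}f(t_k)d_k+\int_0^\infty f'(s)v(s)\,ds=0.\tag{3.4}$$
Here we take $\beta\le1$.

*Proof.* Let $\mathcal D$ be the class of bounded functions that are $O(t^{-N}e^{-c_0t^\beta})$ for every $N$. Then $u\in\mathcal D$, and so
$$I^\alpha u(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)}\Big(\int_0^\infty u+o(1)\Big).$$
By (2.3), $Z(t)\to0$. Hence $Z(t)=-\sum_{t_k\ge t}d_k$ belongs to $\mathcal D$, and so does $I^\alpha u$. It follows that $\int_0^\infty u=0$ and $I^1u\in\mathcal D$.

Suppose now that $g$ and $I^ag$ belong to $\mathcal D$, where $0<a<1$. Let $h$ be $f'$ or $f''$; by Cauchy's estimate, $|h(t)|\le t^Ce^{c_0t^\beta}$ for large $t$. The bounded function $S(\zeta)=\int_0^\infty(s-\zeta)^{a-1}g(s)\,ds$ has boundary values
$$e^{\pm i\pi(1-a)}\Gamma(a)I^ag(t)+\int_t^\infty(s-t)^{a-1}g(s)\,ds,$$
which belong to $\mathcal D$. Lemma 2.2(i), applied to $\xi^4h(\xi^2)S(\xi^2)$, gives $hS=O(|\zeta|^{-2})$. Integration around the cut then yields $\int_0^\infty h\,I^ag=0$.

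The choice $(g,a,h)=(u,\alpha,f')$ gives $\int f'I^\alpha u=0$. The choice $(I^\alpha u,1-\alpha,f'')$ gives $\int f''I^1u=0$, that is, $\int f'u=0$. Since $v=Z-I^\alpha u-u$, we obtain $\int f'v=\int f'Z=-\sum f(t_k)d_k$. ∎

## 4 The attainable rates

We shall cancel the slow tails in (2.4) by interpolating $s\mapsto E(t-s)$ at impulsive moments. Let $\Lambda$ be of class $\gamma$. For integers $J\ge1$ and $m\ge0$, put
$$\Phi(z)=z^m\prod_{j\ge J}(1-z/\lambda_j),\qquad\Omega(t)=|\Phi(t)|/\delta(t)\quad(t\ge\lambda_J).$$
For $t>\lambda_J$ with $t\notin\Lambda$, define, integrating upwards,
$$\mathcal I_t[h]=\frac1{2\pi i}\int_{\operatorname{Re}z=t}\frac{E(t-z)h(z)}{\Phi(z)}\,dz,$$
$$L_t(s)=\mathcal I_t\Big[\frac{\Phi(z)-\Phi(s)}{z-s}\Big],\qquad G(t,s)=\kappa(t-s)-L_t'(s).$$

**Lemma 4.1.** With a constant depending only on $\alpha$,
$$\Omega(t)|\mathcal I_t[h]|\le C\delta(t)^{-\alpha}\sup_\eta|h(t+i\eta)|.\tag{4.1}$$
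If $m=0$, then, with a constant depending also on $\Lambda$,
$$\Omega(t)|\mathcal I_t[h]|\le C\Big(\sup_\eta|h(t+i\eta)|+\sup_{|\eta|\le1}|h'(t+i\eta)|\Big).\tag{4.2}$$

*Proof.* Put $g(z)=\Phi(z)/(z-\lambda(t))$. On a vertical line, the modulus of each factor of $g$ is smallest on the real axis. Hence $|g(t+i\eta)|\ge\Omega(t)$, and (4.1) follows from
$$\int_{\mathbb R}|\eta|^{-\alpha}(\delta^2+\eta^2)^{-1/2}d\eta=C\delta^{-\alpha}.$$

For (4.2), the same estimate handles $|\eta|\ge1$. On the line we also have $|g'/g|\le\Sigma(t)\le C$. Let $M$ be the expression in parentheses in (4.2). For $|\eta|\le1$, the function $E(-i\eta)(h/g)(t+i\eta)$ differs from $(h/g)(t)$ by at most $CM|\eta|^\alpha/\Omega(t)$. It remains to note that $\big|\int_{-1}^1(t-\lambda(t)+i\eta)^{-1}d\eta\big|\le\pi$. ∎

Splitting the integral for $L_t(s)$ at $|z-s|=1$ shows that $L_t$ is entire, with
$$|L_t(s)|\le C_{t,\Phi}\Big(1+\max_{|z-s|\le2}|\Phi(z)|\Big).\tag{4.3}$$
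For real $s\ne t$, closing the contour to the left gives $\mathcal I_t[\Phi(z)/(z-s)]=E(t-s)$. Therefore
$$E(t-s)-L_t(s)=\mathcal I_t\Big[\frac{\Phi(s)}{z-s}\Big],\qquad G(t,s)=\mathcal I_t[h_s],\qquad h_s(z)=\frac{\Phi'(s)}{z-s}+\frac{\Phi(s)}{(z-s)^2}.\tag{4.4}$$
Moreover, $1/\Phi(z)\to0$ as $z\to\infty$ in $\operatorname{Re}z\le t$. For $m=0$, the residue theorem thus gives
$$L_t(s)=\sum_{j\ge J}E(t-\lambda_j)\ell_j(s),\qquad\ell_j(s)=\frac{\Phi(s)}{\Phi'(\lambda_j)(s-\lambda_j)}.\tag{4.5}$$

**Lemma 4.2.** Let $\varepsilon=\alpha/20$ and $\theta>1$. There is $s_0$, independent of $J$ and $m$, with the following property. If $s\ge\max\{s_0,\lambda_J\}$ and $m\le s^{1-\gamma+\varepsilon}$, then
$$\int_{\lambda_J}^\infty\Omega(t)|G(t,s)|\,dt\le\theta\,\Omega(s).\tag{4.6}$$
If in addition $m=0$, then
$$\Omega(t)|G(t,s)|\le(\theta\kappa(t-s)+C)\,\Omega(s).\tag{4.7}$$

*Proof.* Put $r=s^{\gamma-2\varepsilon}$. All estimates as $s\to\infty$ below are uniform in $J$ and $m$.

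By (2.6), $r(m/s+\Sigma(s))\to0$. Comparing the factors of $\Phi$ at $z$ and at $s$ gives
$$B:=\max_{|z-s|\le2r}|\Phi(z)|\le2\Omega(s)(\delta(s)+2r)\le rs^{3\varepsilon}\Omega(s)\tag{4.8}$$
for large $s$. Cauchy's estimate gives $|\Phi'(s)|\le B/r$. Since $|(\log\Omega)'(t)|\le m/t+\Sigma(t)$, we also have $\Omega(t)=(1+o(1))\Omega(s)$ for $t\ge\lambda_J$ with $|t-s|\le r$.

If $|t-s|\ge r$, then $|h_s|\le2B/(r|t-s|)$ on the line $\operatorname{Re}z=t$, and we use (4.4).

If $|t-s|<r$, we use instead
$$L_t'(s)=\mathcal I_t\big[\Phi(z)(z-s)^{-2}-h_s(z)\big].$$
The function in brackets is entire in $z$. By the maximum principle, it is $O(B/r^2)$ for $|z-s|\le2r$, which covers the part $|\operatorname{Im}z|\le r$ of the line. On the rest of the line, $h_s=O(B/r^2)$, while the term $\Phi(z)(z-s)^{-2}$ contributes at most $C\int_r^\infty\eta^{-2-\alpha}d\eta\le Cr^{-1-\alpha}$.

Applying (4.1) in both cases, we find
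$$\frac{\Omega(t)}{\Omega(s)}|G(t,s)|\le\big[(1+o(1))\kappa(t-s)+Cr^{-1-\alpha}\big]\mathbf 1_{|t-s|<r}+\frac{Cs^{3\varepsilon}\delta(t)^{-\alpha}}{r+|t-s|}.\tag{4.9}$$
By (2.7), the integral of the right-hand side is at most $1+o(1)+s^{3\varepsilon+o(1)}r^{-\alpha}$. Since $3\varepsilon-\alpha(\gamma-2\varepsilon)\le-\alpha/4$, this proves (4.6).

In both cases, Cauchy's estimate bounds the derivative required in (4.2) by the same quantity as the function. For $m=0$ we may therefore replace $\delta(t)^{-\alpha}$ by $1$ in (4.9). As $s^{3\varepsilon}\le r$, this proves (4.7). ∎

**Lemma 4.3.** Assume [H], and let $\Lambda\subset\{t_k\}$ be of class $\gamma$. There is $N$ such that, for every $x_0$, some jumps give $y(t)=O(t^N/\omega(t))$.

*Proof.* Choose $\theta>1$ with $q\theta<1$. Take $m=0$ and $J$ with $\lambda_J\ge s_0$. We apply no jumps before $\lambda_J$, so $y$ and $v$ are known on $[0,\lambda_J]$. We seek a solution whose jump at $\lambda_j$, $j\ge J$, is
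$$-\ell_j(0)d_0-\int_0^\infty\ell_j'(s)v(s)\,ds,\tag{4.10}$$
and whose other jumps are zero. By (4.5), equation (2.4) becomes, for $t>\lambda_J$,
$$y(t)=e(t)+\int_{\lambda_J}^\infty G(t,s)\big[T(x^*+y(s))-x^*\big]ds,\tag{4.11}$$
where
$$e(t)=(E(t)-L_t(0))d_0+\int_0^{\lambda_J}G(t,s)v(s)\,ds.$$

The known function $e$ is locally bounded by (4.5). For $t\ge\lambda_J+1$, Lemma 4.1 and (4.4) give $\Omega(t)\|e(t)\|\le Ct^{-1}\min\{1,\delta(t)^{-\alpha}\}$. Thus $\Omega\|e\|$ is bounded and integrable.

By (4.6), the right-hand side of (4.11) is a contraction of $L^1((\lambda_J,\infty),\Omega\,dt)$ with constant $q\theta$. Let $y$ be its fixed point. The integrals (4.10) converge, because $\ell_j'=O(\Omega)$ by (4.8). Hence $y$ agrees almost everywhere with the solution of (2.1) for these jumps.

Finally, put $Y=\Omega\|y\|\mathbf 1_{t>\lambda_J}$. By (4.7), $Y\le C+q\theta\,\kappa*Y$, so $Y$ is bounded by (2.5). Left continuity extends the bound to all $t$. Since $\Omega(t)\ge ct^{-J}\omega(t)$, the lemma follows. ∎

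**Theorem 4.1.** Assume [H], (3.1) and $t_{k+1}-t_k=O(\sqrt{t_k})$. Let $x_0\ne x^*$. Then $e^{-w}$ is attainable from $x_0$ if and only if (1.1) holds.

*Proof.* Necessity is Theorem 3.1, since the equilibrium point is unique under [H]. Sufficiency follows from Lemma 2.4(ii) and Lemma 4.3. ∎

The jumps (4.10) are computed in advance from the model. For periodic moments, they can be replaced by a feedback that uses only $x_0$ and the past output of the projection.

**Theorem 4.2.** Let $t_k=k\tau$ with $\tau>0$, let $0<q<1$, and let $w$ satisfy (1.1). There are a multiple $R$ of $\tau$, a scalar function $\psi\in L^1(0,\infty)$ and a constant $C$, depending only on $\alpha,\tau,q,w$, with the following property. For every network satisfying [H] with constant $q$ and every $x_0$, the impulses
$$x(iR^+)-x(iR)=\int_0^{iR}\psi(iR-s)\big[P_K(x(s)-\rho Ax(s)-\rho b)-x_0\big]ds,\qquad i=1,2,\dots,\tag{4.12}$$
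with zero jumps at the other moments, give
$$\|x(t)-x^*\|\le C\|x_0-x^*\|e^{-w(t)},\qquad t\ge0.$$

*Proof.* **Step 1. Construction of $\psi$.** Replace $w$ by $t^{1/4}+\sum_{i\ge0}w(4^{i+1})\min\{1,4^{-i}t\}$. This function majorizes the original one on $[1,\infty)$ and still satisfies (1.1). We may thus assume that $w$ is concave, $w(0)=0$ and $t^{1/4}\le w(t)=o(t)$.

Choose a nondecreasing $W$ that satisfies (1.1) and $W/w\to\infty$. Lemma 2.4(ii) gives a sequence $\Lambda$ of positive integers with $\omega\ge ce^W$. Take $\Phi=F$ in (4.5). For a multiple $R\ge1$ of $\tau$, define
$$\psi(R\lambda_j-s)=-R^{-1}\ell_j'(s/R),\qquad-R\le s<0,\quad j\ge1,$$
and let $\psi=0$ elsewhere. Since $|\ell_j'|\le C/\omega(\lambda_j)$ on $[-1,0]$, the function $\psi$ decays faster than every power.

For fixed $s\le0$, the residue theorem gives
$$1-\sum_{\lambda_j<t}\ell_j(s)=\frac1{2\pi i}\int_{\operatorname{Re}z=t}\frac{F(s)\,dz}{F(z)(z-s)}.$$
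Along half-integers $t\to\infty$, the right-hand side is $O(1/\omega(t))$. Thus $\sum_j\ell_j(s)=1$, and consequently $\int\psi=0$.

**Step 2. The closed-loop kernel.** Put
$$G_R(t,s)=\kappa(t-s)+\sum_{i\in\mathbb Z}\psi(iR-s)E(t-iR).$$
This kernel vanishes for $t\le s$ and is invariant under $(t,s)\mapsto(t+R,s+R)$. Let $-R\le s<0$. For $t\le R\lambda_1$, it equals $\kappa(t-s)$. For larger $t$, it is the kernel $G$ of the dilated sequence $R\Lambda$, whose weight is $\omega(t/R)/R$ and for which $|h_s|\le CR^{-2}$. Hence (4.1) gives
$$|G_R(t,s)|\le CR^{-1-\alpha}\delta(t/R)^{-\alpha}/\omega(t/R),$$
with $C$ independent of $R$. It follows that $\sup_s\int|G_R(t,s)|\,dt\le1+CR^{-\alpha}$. Fix $R$ so large that this number is less than $1/q$. From now on, constants may depend on $R$.

By (4.2), $|G_R(t,s)|\le Ce^{-W(t/R)}$ for $-R\le s<0$ and $t>R\lambda_1$. Concavity of $w$ gives $W(t/R)/w(t+R)\to\infty$. Therefore, for all $t>s$,
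$$|G_R(t,s)|\le\kappa(t-s)\mathbf 1_{t-s<1}+Ce^{-2w(t-s)}.\tag{4.13}$$
Put $w_\eta(t)=\min\{w(t),\eta t\}$. This function is subadditive and equals $w$ for large $t$. By (4.13) and dominated convergence, we can fix $\eta>0$ such that $qe^\eta<1$ and
$$q':=q\sup_s\int_s^\infty e^{w_\eta(t-s)}|G_R(t,s)|\,dt<1.\tag{4.14}$$

**Step 3. The error bound.** As the integer $a$ tends to infinity,
$$\int_{-aR}^tG_R(t,s)\,ds=\int_0^{t+aR}\kappa+\sum_{l\ge1}E(t+aR-lR)\int_0^{lR}\psi\longrightarrow1,$$
because the numbers $\int_0^{lR}\psi$ are absolutely summable by Step 1. Equations (2.4) and (4.12) give $y(t)-d_0=\int_0^tG_R(t,s)(v(s)-d_0)\,ds$. Hence
$$y(t)=d_0\int_{-\infty}^0G_R(t,s)\,ds+\int_0^tG_R(t,s)v(s)\,ds.$$
By (4.13), the first term has norm at most $C\|d_0\|e^{-3w(t)/2}$.

Let $Y=e^{w_\eta}\|y\|$. By (4.14), $\int_0^aY\le C\|d_0\|+q'\int_0^aY$ for every $a$, so $\int_0^\infty Y\le C\|d_0\|$. Now (4.13) gives $Y\le C\|d_0\|+qe^\eta\kappa*Y$, and (2.5) completes the proof. ∎

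Theorem 4.1 covers $t_k=\tau k^p$ for all $0<p\le2$. Beyond $p=2$, the spacing of the impulses determines the rate.

**Theorem 4.3.** Assume [H]. Let $t_k=\tau k^p$ with $\tau>0$ and $p>2$, let $x_0\ne x^*$, and put
$$U(t)=\pi\cot(\pi/p)\,(t/\tau)^{1/p}.$$

(i) Some jumps give $\|x(t)-x^*\|=O(t^Ne^{-U(t)})$ for some $N$.

(ii) For every choice of jumps there is $N$ such that $\limsup_{t\to\infty}t^Ne^{U(t)}\|x(t)-x^*\|=\infty$.

*Proof.* Part (i) follows from Lemma 2.4(i) and Lemma 4.3. For (ii), we show that any faster decay improves itself until it contradicts Theorem 3.1. Recall that $\varepsilon=\alpha/20$.

**Step 1. Improvement of the decay.** Let $\Lambda\supset\{t_k\}_{k\ge1}$ be of class $\gamma>\frac12$. Suppose that, for some $c_0>0$ and $0<\beta<1$,
$$\omega(t)=O(t^Ce^{c_0t^\beta}),\qquad y(t)=O(t^{-N}e^{-c_0t^\beta})\quad\text{for every }N.\tag{4.15}$$
We claim that
$$y(t)=O\big(\exp(-ct^{1-\gamma+\varepsilon})\big).\tag{4.16}$$

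For large $a$, take $J=1$ and $m=\lfloor a^{1-\gamma+\varepsilon}\rfloor$, so that $\Omega(t)=t^m\omega(t)$. By (4.3), (4.8) and (4.15), Lemma 3.1 applies to $f=L_t$, whose order is at most $1-\gamma<\frac12$. Since $\Phi(t_k)=0$ for all $k\ge0$, formula (4.4) gives $L_t(t_k)=E(t-t_k)$. Subtracting (3.4) from (2.4) therefore eliminates all the jumps:
$$y(t)=\int_0^\infty G(t,s)v(s)\,ds.$$

The integral $X=\int_{2a}^\infty\Omega\|y\|$ is finite by (4.15). Choose $\theta>1$ with $q\theta<1$. For $s\ge a$, we use (4.6). For $s<a$ and $t\ge2a$, formulas (4.1) and (4.4) give
$$\Omega(t)|G(t,s)|\le C(|\Phi(s)|+|\Phi'(s)|)\,\delta(t)^{-\alpha}t^{-1}.$$
Since $y$ is bounded, we obtain
$$X\le q\theta X+C\int_a^{2a}\Omega+C\int_0^a(|\Phi|+|\Phi'|)\le q\theta X+(2a)^me^{o(m)}.$$
The last inequality uses Lemma 2.3 and $a^{1-\gamma+o(1)}=o(m)$. The same lemma gives $\Omega\ge(8a)^me^{-o(m)}$ on $[8a,16a]$. Hence
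$$\int_{8a}^{16a}\|y\|\le2^{-m}$$
for large $a$.

By (2.3), $y$ is uniformly $\alpha$-Hölder between impulsive moments, and the gaps tend to infinity. Averaging over an interval of length $2^{-m/2}$ on a suitable side of $12a$ gives $\|y(12a)\|\le C2^{-\alpha m/2}$. This proves (4.16).

**Step 2. Iteration.** Suppose that (ii) fails. By Lemma 2.4(i), condition (4.15) then holds for $\Lambda=\{t_k\}_{k\ge1}$, with $\gamma=1-1/p$ and $c_0t^\beta=U(t)$.

If $\gamma-\varepsilon\le\frac12$, then (4.16) contradicts Theorem 3.1. Otherwise, put $\gamma'=\gamma-\varepsilon/2>\frac12$, and divide each interval $[t_k,t_{k+1}]$, $k\ge1$, into $\lceil(t_{k+1}-t_k)t_k^{-\gamma'}\rceil$ equal parts. The division points form a sequence of class $\gamma'$. By (2.6) and (4.16), this sequence satisfies (4.15) with $c_0=1$ and $\beta=1-\gamma+3\varepsilon/4$. We may thus repeat Step 1 with $\gamma'$ in place of $\gamma$. After finitely many repetitions we reach the contradiction. ∎

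**Remark 4.1.** The proofs use only that $T$ is Lipschitz and, in this section, that [H] holds. They therefore also apply to ${}^C_0D_t^\alpha x=-g(x)$ for every Lipschitz, strongly monotone $g$. Indeed, $x\mapsto x-cg(x)$ is a contraction for small $c>0$, and the factor $c$ is absorbed by rescaling time.

## 5 Examples

**Example 5.1.** Take the data of [5, Example 5.1]:
$$K=[-2,2]^2,\quad A=\begin{pmatrix}7&-3\\-4&2\end{pmatrix},\quad b=\begin{pmatrix}1\\-1\end{pmatrix},\quad\rho=0.1,\quad x^*=\begin{pmatrix}0.5\\1.5\end{pmatrix}.$$
Condition [H] holds because
$$I-(I-\rho A)^\top(I-\rho A)=\begin{pmatrix}0.75&-0.41\\-0.41&0.27\end{pmatrix}>0.$$
For every $0<\alpha<1$ and $x_0\ne x^*$, our theorems give the following rates as $t\to\infty$.

| Moments | Result |
|---|---|
| $t_k=k$ or $t_k=k^2$ | $\exp(-\sqrt t/(\log t)^a)$ is attainable exactly when $a>1$ |
| $t_k=k^3$ | the best rate is $\exp(-\pi t^{1/3}/\sqrt3)$, up to powers of $t$ |
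| $t_k=k^4$ | the best rate is $\exp(-\pi t^{1/4})$, up to powers of $t$ |

**Example 5.2.** The value $q=1$ cannot be allowed in [H]. Let $n=1$, $K=(-\infty,0]$, $A=b=0$, $x^*=0$, $x_0=1$ and $t_k=k$. Then $T$ is nonexpansive, and $u=\max\{x,0\}$ is nonnegative everywhere and positive near $t=0$. For arbitrary jumps, (2.3) gives
$$x(k+1)-x(k+\tfrac12)=I^\alpha u(k+\tfrac12)-I^\alpha u(k+1)\ge ck^{\alpha-2}-C\max_{[k+1/2,\,k+1]}|x|.$$
Thus no choice of jumps gives $x(t)=o(t^{\alpha-2})$.

## 6 Conclusions

For fractional-order projection neural networks that keep their memory across impulses, we have proved the following.

(i) Under the density condition (3.1), criterion (1.1) restricts the convergence rate of every network started off equilibrium.

(ii) For contractive networks, every rate satisfying (1.1) is attained when the gaps are $O(\sqrt t)$. For periodic moments, a linear feedback attains it without using the equilibrium point.

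(iii) For contractive networks and $t_k=\tau k^p$ with $p>2$, the optimal exponent is $\pi\cot(\pi/p)(t/\tau)^{1/p}$, up to a term $O(\log t)$.

The constants in our bounds may be large, and the feedback (4.12) uses the whole past without measurement error. It remains open how finite storage or noise changes the limit, and whether a model-independent feedback can reach the optimal rates when the gaps grow.
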